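# Chaos at the Minimum: When Does Unrolled Differentiation Reach Influence Functions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled differentiation is often treated as the ground truth that influence functions (IFs) approximate. Mlodozeniec et al. proved that the two agree after long SGD training, up to a null-space term. Their theorem needs no convexity, but it assumes that the unrolled response stays bounded. We show how much this assumption hides. We construct a quartic polynomial loss with a single stationary point on which SGD converges and IFs correctly predict retraining. Yet for step sizes $\eta_t\propto t^{-\alpha}$ with $1/2<\alpha<2/3$, the response grows like $\exp(\Theta(t^{1-3\alpha/2}))$ almost surely. A matching upper bound holds at every smooth minimum with quartic growth, so $2/3$ is the exact threshold for super-polynomial growth in this class. Adding weight decay $\lambda$ restores every assumption of their theorem, but the response still reaches $\exp(c\lambda^{-(2-3\alpha)/\alpha})$ and needs $\lambda^{-2/\alpha+o(1)}$ steps to settle. The same example separates fixed-seed from distributional data attribution.

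## 1 Introduction

Training data attribution asks how a model would change if an example were removed from its training set. Influence functions answer this from the final weights [2], whereas unrolled differentiation differentiates the whole training run [3]. Mlodozeniec et al. [1] view both as methods for sampling from the *distribution* of retrained models. They justify IFs by proving that the unrolled derivative, called the *response*, converges to them.

**The boundedness assumption.** The convergence theorem of [1] assumes bounded iterates, as is customary in stochastic approximation. Here, however, the iterates include the response, which is the quantity under study. One would like to assume only that the weights behave well, and to obtain a rate. We give an example that limits both improvements.

**Noise-driven chaos.** Exploding derivatives are usually blamed on large steps or saddle points. Our example has no saddle points, its steps are arbitrarily small, and all its training examples have the same Hessian. The instability comes from batch noise, which keeps the weights at distance about $\eta_t^{1/4}$ from a flat minimum. At that distance the curvature has size $\eta_t^{1/2}$ and can take either sign. We make the motion at this scale chaotic, so that on average each step adds order $\eta_t^{3/2}$ to the logarithm of the response. The usual condition $\sum_t\eta_t^2<\infty$ does not make these increments summable.

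**Core contributions.** (1) We construct a problem on which IFs are correct and unrolled differentiation diverges at a stretched-exponential rate (Section 3.1). (2) We prove that this rate is the worst possible at minima with quartic growth (Section 3.2). (3) We give a lower bound on the convergence time that holds under all the assumptions of [1] (Section 4.1). (4) We prove that fixed-seed attribution can be unstable while distributional attribution is stable (Section 4.2).

## 2 Background

**Training and response.** Let $\mathcal L=\frac1N\sum_n\ell_n$ and fix an example $k$. For $\varepsilon\in[0,1/N]$, consider

$$\theta_{t+1}(\varepsilon)=\theta_t(\varepsilon)-\frac{\eta_t}{B}\sum_{n=1}^N\delta^t_n\,(1-N\varepsilon\mathbb 1_{n=k})\,\nabla\ell_n(\theta_t(\varepsilon)),\qquad \eta_t=\eta_0(1+t)^{-\alpha}.\tag{1}$$

The $\delta^t$ are indicators of independent uniform batches of size $B$. The batches and initialisation are shared across $\varepsilon$, and $\varepsilon=1/N$ removes example $k$. Write $\theta_t=\theta_t(0)$. The response and the influence function are

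$$r_t=\partial_\varepsilon\theta_t(\varepsilon)|_{\varepsilon=0},\qquad r_{\rm IF}(\theta)=\nabla^2\mathcal L(\theta)^+\nabla\ell_k(\theta).$$

Our $r_t$ is $N$ times the sequence in [1, Eq. (6)], so that the mean update in (1) is that of $\mathcal L-\varepsilon\ell_k$. We use two clocks,

$$\tau_t=1+\sum_{s<t}\eta_s,\qquad \Gamma_t=\sum_{s<t}\eta_s^{3/2}.$$

If $\alpha<2/3$ then $\Gamma_t\asymp t^{1-3\alpha/2}$. Otherwise $\Gamma_t=O(\log t)$.

**The convergence theorem.** The assumptions of [1, Theorem 2] are as follows.

- **A1.** $\nabla^2\mathcal L$ and $\nabla\ell_k$ are bounded and Lipschitz.
- **A2.** $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.
- **A3.** $(\theta_t,r_t)$ is bounded almost surely.
- **A4.** At local minima, $\nabla\ell_k$ lies in the range of the Hessian.
- **A5.** The nonzero Hessian eigenvalues at local minima are bounded away from zero.
- **A6.** Near the minima, gradient flow converges uniformly, and the time integral of its distance to its limit is uniformly bounded.

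The conclusion is that, on runs converging to local minima, $r_t$ approaches $r_{\rm IF}$ plus the null space of the Hessian.

**Remark 1. (Given A3, assumptions A4–A6 are unnecessary.)** Under A1–A3, the limit set of $(\theta_t,r_t)$ is compact and invariant for $\dot\theta=-\nabla\mathcal L$, $\dot r=-\nabla^2\mathcal L\,r+\nabla\ell_k$ [4, Chapter 2, Theorem 2]. On this set $\nabla\mathcal L=0$ [1, Theorem 1], so $r$ solves a constant-coefficient equation with a symmetric matrix. A solution bounded in both time directions must be constant. Hence $\nabla^2\mathcal L\,r=\nabla\ell_k$ at every limit point. The substantive question is therefore how large the response can become.

## 3 How fast can the response grow?

All proofs are in Appendix A.

### 3.1 A quartic on which unrolled differentiation diverges

For $v\ne0$ write $\hat v=v/|v|$.

**Definition 1. (Expansion).** A linear equation $\dot v=M(Z_t)v$ driven by a diffusion $Z$ is *expanding* if $\nu(\hat v^\top M\hat v)>0$ for every stationary law $\nu$ of the Markov process $(Z,\hat v)$.

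The integrand is the time derivative of $\log|v|$. Requiring positivity for every stationary law will let us treat every initialisation.

**Proposition 1. (A chaotic quartic).** There are a dimension $d_u$, a positive-definite homogeneous quartic polynomial $F$ on $\mathbb R^{d_u}$, and an invertible diagonal matrix $S$ such that the following equation is expanding:

$$\mathrm dU=-\nabla F(U)\,\mathrm dt+S\,\mathrm dW,\qquad \dot v=M(U)v,\qquad M=\begin{pmatrix}-\nabla^2F&\nabla F\\0&0\end{pmatrix}.\tag{2}$$

*Proof sketch.* One block of coordinates supplies the coefficients of a random cubic potential for a second block. Isotropic random gradient flows are chaotic in high dimension [5, 6]. We find a quartic confinement strong enough to hold the second block near zero, yet weak enough to let nearby trajectories separate. A rigidity lemma then excludes exceptional non-growing directions. ■

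**The training problem.** Take $N\ge2d_u+1$, $1\le B<N$ and $\lambda\in[0,1]$. For $\theta=(u,w)\in\mathbb R^{d_u}\times\mathbb R$, set

$$\ell_n(\theta)=F(u)+\tfrac\lambda2|u|^2+c_n\cdot u+\tfrac12(w-y_n)^2.\tag{3}$$

The labels satisfy $|y_n|\le1$, $\sum_ny_n=0$ and $y_k=1$. We assign the vectors $c_n=\pm\kappa Se_i$ to $2d_u$ examples other than $k$, and set the remaining $c_n$ to zero. The batch mean $\xi_t=B^{-1}\sum_n\delta_n^tc_n$ then has mean zero and covariance proportional to $SS^\top$. We choose $\kappa$ to make the covariance equal to $SS^\top$.

The only stationary point of $\mathcal L$ is $0$, with Hessian $\operatorname{diag}(\lambda I,1)$. The minimiser of $\mathcal L-\varepsilon\ell_k$ is $(0,-\varepsilon/(1-\varepsilon))$. Its derivative at $\varepsilon=0$ is $r^*:=(0,-1)=r_{\rm IF}(0)$.

In all statements about (3), $\alpha\in(1/2,2/3)$, $\eta_0$ is any sufficiently small constant, and $\theta_0$ is any point of the unit ball. The weights then stay in a fixed compact set. Outside that set we modify the losses so that A1 holds (Appendix A.2). Positive constants $c,C$ may depend on $\alpha,\eta_0,N,B$, but not on $t,\varepsilon,\lambda,\theta_0$.

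**Theorem 1. (IFs succeed while unrolling diverges).** For (3) with $\lambda=0$, assumptions A1, A2, A4 and A5 hold, the weights are bounded, and:

(a) Almost surely $\theta_t\to0$ and $r_{\rm IF}(\theta_t)\to r^*$. The IF sample $\theta_t+\frac1Nr_{\rm IF}(\theta_t)$ predicts the retrained weights $\theta_t(1/N)$ with limiting error $\frac1{N(N-1)}$, whereas the true shift has limiting size $\frac1{N-1}$.

(b) Almost surely $|r_t|\ge e^{c\Gamma_t}$ for all large $t$.

(c) Let $m(\theta)=w+\frac12|u|^2$. For large $t$, the laws of the unrolled prediction $m(\theta_t)+\frac1N\nabla m(\theta_t)^\top r_t$ and of $m(\theta_t(1/N))$ are at $\mathcal W_1$ distance at least $e^{c\Gamma_t}$.

*Proof sketch.* After division by $\eta_t^{1/4}$, the $u$-components of the weights and response follow (2) on the clock $\Gamma_t$. Their weighted empirical measures are nearly stationary, so expansion forces growth. ■

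**Commentary on Theorem 1.** The growth lies in the null space of the limiting Hessian, and A3 and A6 fail, so there is no conflict with [1, Theorem 2]. The experiments of [1] suggest neglecting this component when the measurement gradient lies in the range of the Hessian. In part (c), $\nabla m(0)$ lies exactly in that range, and the prediction still diverges. Thus an accurate IF need not be close to the unrolled response.

### 3.2 The rate is optimal

Say that $\theta^*$ has *quartic growth* if $\mathcal L(\theta)-\mathcal L(\theta^*)\ge c|\theta-\theta^*|^4$ near $\theta^*$. This allows any mixture of quadratic and quartic directions.

**Theorem 2. (Matching upper bound).** Let the $\ell_n$ be arbitrary $C^4$ losses, let $\theta^*$ have quartic growth, and let $\alpha\in(1/2,1]$. Almost surely on the event $\theta_t\to\theta^*$,

$$\log(1+|r_t|)=O(\Gamma_t+\log t).$$

For full-batch gradient descent, the bound improves to $O(\log t)$.

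*Proof sketch.* Near a minimum, negative curvature is at most a constant times the square root of the excess loss. A logarithmic Lyapunov function bounds the weighted sum of these square roots. ■

**Commentary on Theorem 2.** In Theorem 1 we therefore have $\log|r_t|=\Theta(t^{1-3\alpha/2})$. At minima with quartic growth, super-polynomial growth is possible exactly when $\alpha<2/3$. It also requires batch noise.

## 4 What does this mean for data attribution?

### 4.1 Convergence can be very slow under A1–A6

Weight decay makes the minimum nondegenerate and removes the null space. The divergence survives as a long transient.

**Theorem 3. (Lower bound within the assumptions of [1]).** For (3) with $\lambda\in(0,1]$, A1–A6 hold and $r_t\to r^*$ almost surely. Put $\mu=(2-3\alpha)/\alpha>0$. As $\lambda\to0$:

(a) At $T=\lfloor c\lambda^{-2/\alpha}\rfloor$, with probability at least $1-C\lambda^\mu$,
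$$|r_T-r^*|\ge\exp(c\lambda^{-\mu}).$$

(b) At $T=\lceil\lambda^{-\beta}\rceil$, for any $\beta>2/\alpha$, we have $r_T\to r^*$ in probability.

**Commentary on Theorem 3.** At the time in (a), training has lasted for $\lambda\tau_T\asymp\lambda^{-\mu}$ relaxation times of the slowest Hessian mode. Linearising at the minimum would predict a transient of size $\exp(-c\lambda^{-\mu})$. The actual error is at least $\exp(+c\lambda^{-\mu})$. In particular, no quantitative version of [1, Theorem 2] can bound the error by a polynomial in the training time and the condition number, even with constant probability.

### 4.2 Fixed-seed attribution versus distributional attribution

Mlodozeniec et al. argue informally that chaos can spoil fixed-seed attribution while leaving the distributional question well posed. Our example proves this at the scale of the fluctuations between seeds. Write $U_t^\varepsilon=\eta_t^{-1/4}u_t(\varepsilon)$.

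**Theorem 4. (Separation).** Consider (3) with $\lambda=0$. Draw a checkpoint $t<T$ with probability $\eta_t^{3/2}/\Gamma_T$, independently of training. For every $\varepsilon\in(0,1/N]$,

$$\liminf_{T\to\infty}\mathbb E|U^\varepsilon_t-U^0_t|\ge c,\qquad \limsup_{T\to\infty}\mathcal W_2\big(\mathrm{Law}(U_t^\varepsilon),\mathrm{Law}(U_t^0)\big)\le C\varepsilon.$$

The first bound persists if $\varepsilon$ shrinks with $T$, provided $\varepsilon\ge e^{-c\Gamma_T}$.

**Key takeaways from Section 4.** Even under A1–A6, the response can be enormous long after the loss landscape suggests it should have settled. At a flat minimum, an arbitrarily small reweighting can move a fixed-seed run as far as a change of seed would, up to a constant, while barely changing its distribution.

## 5 Conclusion

The link between unrolled differentiation and IFs depends on a stability property that convergence of the weights does not supply. We found the exact worst-case growth of the response at minima with quartic growth, and showed that IFs can remain correct when that growth occurs.

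Our example is a high-dimensional construction with non-explicit constants, and we make no claim about how often networks behave this way. Theorem 2 does not cover flatter minima. The exponent $2/\alpha$ is exact for our family, and is only a lower bound for the worst case under A1–A6.

## A Proofs

### A.1 Proof of Proposition 1: a chaotic quartic

Let $d=42$ and $J=\binom{d+2}3$. Let $P=(P_1,\dots,P_J)$ list the cubic monomials on $\mathbb R^d$, each multiplied by the square root of its multinomial coefficient. They form a basis of the cubic forms, and

$$P(z)\cdot P(z')=(z\cdot z')^3.\tag{4}$$

For $x\in\mathbb R^J$ put $G(x,z)=x\cdot P(z)+\frac K4|z|^4$, with $K>0$ fixed below. We study

$$\mathrm dx_j=-(x_j^3+\gamma^2P_j(z))\,\mathrm dt+\sqrt2\,\mathrm dW_j,\qquad \mathrm dz=-\nabla_zG\,\mathrm dt+\sqrt2\sigma\,\mathrm dW'.\tag{5}$$

We first take $\gamma=0$ and choose $\sigma$ small. We then choose $\gamma>0$ small.

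**Preliminaries.** Along the drift of (5), the function $\frac A2|x|^2+\frac12|z|^2$ has derivative

$$-A\textstyle\sum_jx_j^4-(A\gamma^2+3)\,x\cdot P(z)-K|z|^4.$$

Since $|P(z)|=|z|^3$, Young's inequality bounds this by $-c(|x|^4+|z|^4)$ for large $A$ and $\gamma^2\le1/A$. Hence (5) does not explode. Its stationary laws have all moments bounded, uniformly over these $\gamma$ and $\sigma\in(0,1]$.

We use two standard facts about these diffusions and their extensions by a direction $\hat v$. Let $\mathcal A$ denote the generator.

- **(F1)** A probability measure $\nu$ is stationary if and only if $\nu(\mathcal Af)=0$ for all smooth compactly supported $f$. This is Echeverría's theorem [7, Theorem 4.9.17].
- **(F2)** If $\nu$ is stationary, $f\in C^2$, $\mathcal Af\le g$, and $f,g$ are polynomially bounded, then $\nu(g)\ge0$. This follows from Itô's formula, localisation and dominated convergence.

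When $\gamma=0$, the process $x$ is autonomous. Its generator is $\mathcal A_0=\sum_j(\partial_j^2-x_j^3\partial_j)$, and its unique stationary law is $\pi\propto e^{-\sum_jx_j^4/4}$.

**Lemma A.1.** If $f$ is smooth, $|f|\le C(1+|x|)$ and $\pi(f)=0$, then $\mathcal A_0g=-f$ has a bounded smooth solution.

*Proof.* We have $\frac{\mathrm d}{\mathrm dt}\mathbb Ex_j^2\le2-2(\mathbb Ex_j^2)^2$, so $\mathbb Ex_j(t)^2\le1+1/(2t)$ from every starting point. Thus the semigroup $\mathcal P_t$ satisfies $\|\mathcal P_tf\|_\infty\le C(1+t^{-1/2})$. The same moment bound, together with positivity and continuity of the transition density, gives Doeblin's condition. So $\|\mathcal P_tf\|_\infty$ decays exponentially. Take $g=\int_0^\infty\mathcal P_tf\,\mathrm dt$, which is smooth by elliptic regularity. ■

Let $\chi_j$ be this solution for $f=x_j$. It depends only on $x_j$. By independence, $\pi(x_i\chi_j)=D\delta_{ij}$, and by reversibility $D=\int_0^\infty\|\mathcal P_{t/2}x_1\|^2_{L^2(\pi)}\mathrm dt>0$. Choose bounded smooth $\psi_{ij}$ with $\mathcal A_0\psi_{ij}=D\delta_{ij}-x_i\chi_j$. We now fix

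$$K=415D.$$

**Lemma A.2.** For $\gamma=0$ and all small $\sigma>0$, the equation $\dot b=-\nabla_z^2G(x,z)\,b$ is expanding.

*Proof.* Fix a stationary law $\nu$ of $(x,z,\hat b)$. Constants in this proof do not depend on $\nu$ or $\sigma$. The symbol $\Pi$ denotes any weight of the form $C(1+|x|+|z|)^p$.

*Step 1: averaging out $x$.* We use perturbed test functions [8]. Define

$$X_j=\nabla P_j\cdot\nabla_z+(\nabla^2P_j\,b)\cdot\nabla_b,\qquad Y=|z|^2z\cdot\nabla_z+\big(|z|^2b+2(z\cdot b)z\big)\cdot\nabla_b.$$

The generator of $(x,z,b)$ is $\mathcal A=\mathcal A_0-\sum_jx_jX_j-KY+\sigma^2\Delta_z$. For a function $\phi(z,b)$ set

$$\tilde\phi=\phi-\sum_j\chi_jX_j\phi+\sum_{i,j}\psi_{ij}X_iX_j\phi,\qquad\bar{\mathcal A}=D\sum_jX_j^2-KY.$$

Substituting the equations for $\chi_j$ and $\psi_{ij}$ gives

$$\mathcal A\tilde\phi=\bar{\mathcal A}\phi-\sum_{l,i,j}x_l\psi_{ij}X_lX_iX_j\phi-KY(\tilde\phi-\phi)+\sigma^2\Delta_z\tilde\phi.$$

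We take $\phi=|z|^4$, $|z|^2$ and $\log|b|$, whose degrees in $z$ are $q=4,2,0$. Each $X_j$ raises the degree by one and $Y$ raises it by two. The results are polynomials in $z$ with coefficients smooth in $\hat b$. Therefore

$$|\mathcal A\tilde\phi-\bar{\mathcal A}\phi-\sigma^2\Delta_z\phi|\le C(1+|z|)\Big((1+|x|)|z|^{q+3}+\sigma^2|z|^{\max(q-1,0)}\Big).\tag{6}$$

*Step 2: two signs.* Differentiating (4) gives $\sum_j\nabla P_j(z)\cdot\nabla P_j(z')=3(d+2)(z\cdot z')^2$. Take $|b|=1$ and write $\omega=(z\cdot b)^2$. Further differentiation of these two identities in the direction $b$ gives

$$\sum_j|\nabla^2P_jb|^2=6(d+2)(|z|^2+\omega),\qquad\sum_j\nabla^3P_j[b,b,\nabla P_j]=6(d+2)\omega,$$

$$\sum_j(b^\top\nabla^2P_jb)^2=12|z|^2+24\omega.$$

Direct calculation gives

$$X_j^2\log|b|=2|\nabla^2P_jb|^2+\nabla^3P_j[b,b,\nabla P_j]-2(b^\top\nabla^2P_jb)^2,$$

$$X_j^2|z|^4=72P_j^2+12|z|^2|\nabla P_j|^2.$$

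The sums over $j$ are $12d|z|^2+(18d-12)\omega$ and $36(d+4)|z|^6$. Also $Y\log|b|=|z|^2+2\omega$ and $Y|z|^4=4|z|^6$. With $d=42$ and $K=415D$,

$$\bar{\mathcal A}\log|b|=D(89|z|^2-86\omega)\ge3D|z|^2,\qquad\bar{\mathcal A}|z|^4=-4D|z|^6.\tag{7}$$

The averaged dynamics thus confine $z$ and stretch $b$. It remains to show that $z$ has size $\sqrt\sigma$, so that the errors in (6) are negligible.

*Step 3: moments near zero.* By Lemma A.1, applied to the centred version of $\sqrt{1+|x|^2}$, there is a bounded smooth $\varphi(x)$ with $\mathcal A_0\varphi\le C-|x|$. Take $\phi=|z|^4$. On $|z|\le1$,

$$\mathcal A\tilde\phi\le-4D|z|^6+C_1(1+|x|)|z|^7+C\sigma^2|z|^2,$$

$$\mathcal A(|z|^7\varphi)\le(C-|x|)|z|^7+C(1+|x|)|z|^8+C\sigma^2|z|^5.$$

Put $V=\tilde\phi+2C_1|z|^7\varphi$. For a small fixed $\rho>0$, the terms containing $|x|$ have nonpositive sum on $|z|\le\rho$. On that set, after decreasing $\rho$,

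$$\tfrac12|z|^4\le V\le2|z|^4,\qquad\mathcal AV\le-3D|z|^6+C\sigma^2|z|^2\le-D|z|^6+C\sigma^3.$$

Let $\Psi$ be smooth, concave and nondecreasing, equal to the identity below $\rho^4/8$ and constant above $\rho^4/4$. Extend $\Psi(V)$ by that constant to $|z|>\rho$. Concavity gives $\mathcal A\Psi(V)\le\Psi'(V)\mathcal AV$, so (F2) yields

$$\nu\big(|z|^6\mathbb 1_{|z|\le\rho/2}\big)\le C\sigma^3.\tag{8}$$

*Step 4: moments away from zero.* Let $g=g_0(z)e^{-\beta|x|^2}$. Here $g_0$ is smooth, vanishes on $|z|\le\rho/4$, and equals $|z|^{-L}$ on $|z|\ge\rho/2$. Take $L\ge d$, so that $\Delta_z|z|^{-L}\ge0$, and take $\beta^2=9L/(8K)$. On $|z|\ge\rho/2$,

$$\frac{\mathcal Ag}g\ge4\beta^2|x|^2-2\beta J-3L|x||z|+LK|z|^2\ge\frac{LK\rho^2}8-2\beta J.$$

Fix $L$ large enough that the right side is at least one. On the annulus $\rho/4\le|z|\le\rho/2$ we have $|\mathcal Ag|\le C$, and by (8) the annulus has mass at most $C\sigma^3$. Applying (F2) to $-g$ gives $\nu(g\mathbb 1_{|z|>\rho/2})\le C\sigma^3$. By Hölder's inequality,

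$$\nu\big(|z|^5\mathbb 1_{|z|>\rho/2}\big)\le(C\sigma^3)^{5/6}\,\nu\big(|z|^{30+5L}e^{5\beta|x|^2}\big)^{1/6}\le C\sigma^{5/2}.$$

The last factor is bounded because $x\sim\pi$ and the moments of $z$ are uniformly bounded. Combining with (8) and using Hölder again,

$$\nu(|z|^5)\le C\sigma^{5/2},\qquad\nu(|z|^q\Pi)\le C\sigma^{q/2}\quad(0\le q<5).\tag{9}$$

*Step 5: $z$ is not too small.* For $\phi=|z|^2$, (F2) gives $\nu(\mathcal A\tilde\phi)=0$. By (6) and (9), $2d\sigma^2\le\nu(|z|^4\Pi)+C\sigma^{5/2}$. So for small $\sigma$,

$$\sigma^2\le\nu(|z|^2)^{1/8}\,\nu(|z|^5)^{3/4}\,\nu(\Pi^8)^{1/8}\le C\nu(|z|^2)^{1/8}\sigma^{15/8}.$$

Hence $\nu(|z|^2)\ge c\sigma$.

*Step 6: growth.* For $\phi=\log|b|$, the difference $\tilde\phi-\phi$ is a polynomially bounded function of $(x,z,\hat b)$. By (F2), (6), (7) and (9),

$$\nu(\mathcal A\log|b|)=\nu(\mathcal A\tilde\phi)\ge3D\,\nu(|z|^2)-C\sigma^{3/2}\ge c\sigma-C\sigma^{3/2}.$$

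This is positive for small $\sigma$. ■

The next lemma plays the role that irreducibility plays for random matrix products [9].

**Lemma A.3. (Rigidity).** Let $(p,z)$ be a nonexplosive diffusion with smooth coefficients, whose stationary laws have all moments. Suppose that $p$ is autonomous, and that $z$ has constant invertible additive noise independent of the noise driving $p$. Let $H,g$ be smooth and polynomially bounded, and let $\dot e=H(p,z)e$ be expanding. If

$$\dot b=H(p,z)b+g(p,z)$$

admits a stationary law for $(p,z,b)$, then under that law the function $y\mapsto H(p,y)b+g(p,y)$ is almost surely constant.

*Proof.* We first show that $b$ is a function of $(p,z)$. Draw $b_0,b_0'$ conditionally independently given $(p_0,z_0)$, and evolve both along the same path. Each copy is stationary, so the family $e_t=b_t-b_t'$ is tight. It solves the homogeneous equation.

Suppose that $e_0\ne0$ with positive probability, and condition on this event. The law of $(p_t,z_t)$ remains bounded by a multiple of its stationary law. Hence the time-averaged laws of $(p,z,\hat e)$ have bounded moments, and by (F1) their limit points are stationary. Expansion gives

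$$\liminf_{T\to\infty}\mathbb E\big[T^{-1}\log(|e_T|/|e_0|)\big]>0.$$

The variable in brackets is bounded in $L^2$, and its positive part tends to zero in probability by tightness. This is a contradiction. So $b=\Theta(p,z)$ almost surely, for some measurable $\Theta$.

Now fix a rational $t>0$, and condition on $(z_0,b_0)$ and the path of $p$. Let $\Phi_t(z_\cdot)$ be the solution of the $b$-equation at time $t$, as a function of the path of $z$. By Grönwall's inequality, it is continuous under bounded almost-everywhere convergence of paths. We know that $\Phi_t(z_\cdot)=\Theta(p_t,z_t)$ almost surely. By Girsanov's theorem, localised to balls, this also holds when $z$ is replaced by the driftless process started at $z_0$.

The Cameron–Martin theorem now gives $\Phi_t(z+h)=\Phi_t(z)$ almost surely, for each smooth $h$ vanishing at $0$ and $t$. By continuity and full support, $\Phi_t$ is constant on continuous loops based at $z_0$. Every constant path $y$ is a bounded almost-everywhere limit of such loops. Hence $\Phi_t(y)$ does not depend on $y$. Differentiating at $t=0$ along the rationals proves the claim. ■

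**Completing the proof.** Fix $\sigma$ as in Lemma A.2. The linearisation of (5) is

$$\dot a_j=-3x_j^2a_j-\gamma^2\nabla P_j(z)\cdot b,\qquad\dot b=-\nabla_z^2G\,b-\nabla(a\cdot P)(z).\tag{10}$$

*Equation (10) is expanding at $\gamma=0$.* The set $\{a=0\}$ and its complement are invariant. By Lemma A.2, it suffices to exclude a stationary law on $\{a\ne0\}$. On that set let $p=(x,\hat a)$ and $\tilde b=b/|a|$. Then

$$\dot{\tilde b}=\big(-\nabla_z^2G+\vartheta(p)I\big)\tilde b-\nabla(\hat a\cdot P)(z),\qquad\vartheta(p)=3\textstyle\sum_jx_j^2\hat a_j^2\ge0.$$

The scalar $\vartheta$ leaves directions unchanged and increases growth, so the homogeneous equation is expanding. By Lemma A.3, the right side is almost surely constant as a polynomial in $z$.

Its linear part gives $\nabla^2(x\cdot P)\,\tilde b\equiv0$. The linear map $b\mapsto\nabla^2(x\cdot P)\,b$, with values in polynomial vector fields, is injective when $x\cdot P=\sum_iz_i^3$. It is therefore injective outside a proper algebraic set of $x$. Since $x\sim\pi$, we get $\tilde b=0$ almost surely. The quadratic part then gives $\nabla(\hat a\cdot P)\equiv0$, contradicting $|\hat a|=1$.

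*It is expanding for small $\gamma>0$.* Otherwise there are stationary laws with nonpositive growth along a sequence $\gamma\to0$. By the uniform moment bounds and (F1), a subsequence converges to a stationary law with nonpositive growth at $\gamma=0$. We have just excluded this.

*The gradient structure.* For such a $\gamma$, set $d_u=J+d$, $u=(x,\gamma z)$, and

$$F(u)=\tfrac14\textstyle\sum_jx_j^4+\gamma^2G(x,z),\qquad S=\sqrt2\operatorname{diag}(I_J,\gamma\sigma I_d).$$

This $F$ is a homogeneous quartic, and it is positive definite for small $\gamma$ by Young's inequality. In these coordinates, (5) is the diffusion in (2) and (10) is $\dot e=-\nabla^2F\,e$. An invertible linear change of $e$ adds a smooth function of $\hat e$ to $\log|e|$. By (F2) it preserves expansion.

*The forcing term.* In (2) write $v=(R,\iota)$, where the scalar $\iota$ is constant in time. A stationary law charging $\{\iota\ne0\}$ would give a stationary law for $\dot R=-\nabla^2F(U)R+\nabla F(U)$. Lemma A.3, with no variable $p$, excludes this because the right side has a nonzero cubic part. So every stationary law lives on $\{\iota=0\}$, where growth is positive. ■

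### A.2 From the diffusion to SGD

Let $\zeta_t=N\delta_k^t/B$, so that $\mathbb E\zeta_t=1$ and $0\le\varepsilon\zeta_t\le1/B$. Since $c_k=0$, the $u$-component of (1) is

$$u\leftarrow u-\eta_t\big[(1-\varepsilon\zeta_t)(\nabla F(u)+\lambda u)+\xi_t\big].$$

**Boundedness and convergence.** Euler's identity gives $u\cdot\nabla F=4F\ge c|u|^4$, and $\xi_t$ is bounded. At each step, either $1-\varepsilon\zeta_t\ge1/2$ or $\xi_t=0$. So a sufficiently large ball is invariant once $\eta_0$ is small. On that ball,

$$\mathbb E_t|u_{t+1}|^2\le|u_t|^2-c\eta_t|u_t|^4+C\eta_t^2,$$

where $\mathbb E_t$ conditions on the past. The Robbins–Siegmund theorem gives $u_t(\varepsilon)\to0$ almost surely.

The coordinate $w$ stays in $[-1,1]$ and follows a linear Robbins–Monro recursion with limit $-\varepsilon/(1-\varepsilon)$. Its response obeys $r^w_{t+1}=(1-\eta_t)r^w_t+\eta_t\zeta_t(w_t-1)$. It is therefore uniformly bounded and converges to $-1$ almost surely.

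To enforce A1, replace $F+\lambda|u|^2/2$ and $w^2/2$ in (3) by their images under a smooth function $\Omega$ with $\Omega'>0$. Take $\Omega$ to be the identity on an interval containing all values met in the invariant set, and logarithmic at infinity. This changes no trajectory and creates no stationary point.

**Rescaling.** Put $h_t=\eta_t^{3/2}$, $\lambda_t=\lambda\eta_t^{-1/2}$ and $q_t=(\eta_t/\eta_{t+1})^{1/4}\le2^{1/6}$. Since $\alpha<2/3$, we have $q_t-1=O(1/t)=o(h_t)$. By homogeneity,

$$U^\varepsilon_{t+1}=q_t\Big[U_t^\varepsilon-h_t(1-\varepsilon\zeta_t)\big(\nabla F(U_t^\varepsilon)+\lambda_tU_t^\varepsilon\big)-\sqrt{h_t}\,\xi_t\Big].\tag{11}$$

As $u_t(\varepsilon)$ is bounded, the middle term has norm at most $C\eta_t|U_t^\varepsilon|$. Hence $|U^\varepsilon_{t+1}-U^\varepsilon_t|\le C\sqrt{h_t}(1+|U_t^\varepsilon|)$. For $Z_t=1+|U_t^\varepsilon|^2$ and any integer $p\ge1$, a second-order expansion gives

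$$\mathbb E_tZ_{t+1}^p-Z_t^p\le-8p(1-\varepsilon)h_tZ_t^{p-1}F(U_t^\varepsilon)+Ch_tZ_t^p\le h_t\big(C-cZ_t^{p+1}\big).\tag{12}$$

The right side is at most $h_t(C'-Z_t^p)$. Thus all moments of $U_t^\varepsilon$ are bounded uniformly in $t,\varepsilon,\lambda$.

Write $U_t=U_t^0$ and $R_t=(U_t^\varepsilon-U_t)/\varepsilon$, interpreted as the derivative when $\varepsilon=0$. Write $\langle g\rangle_T=\Gamma_T^{-1}\sum_{t<T}h_tg_t$. Weighted averages of this kind go back to Lamberton and Pagès [10].

**Lemma A.4. (Transfer).** There are constants $c_0,T_0,C>0$ with the following property. For each $\varepsilon,\lambda$ there are events $\mathcal E_T$ with $\mathbb P(\mathcal E_T)\ge1-C/\Gamma_T$, which almost surely hold for all large $T$. On $\mathcal E_T$,

$$T\ge T_0,\quad\lambda_T\le c_0,\quad\langle|U^\varepsilon-U|\rangle_T\le c_0\qquad\Longrightarrow\qquad|R_T|\ge e^{c_0\Gamma_T}.$$

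*Proof.* Let $\bar H_t$ be the average of $\nabla^2F$ on the segment from $U_t$ to $U_t^\varepsilon$. By (11),

$$R_{t+1}=q_t\Big[R_t-h_t(\bar H_t+\lambda_t)R_t+h_t\zeta_t\big(\nabla F(U_t^\varepsilon)+\lambda_tU_t^\varepsilon\big)\Big].$$

For $v_t=(R_t,1)$, this reads $v_{t+1}=(I+h_tM_t)v_t$, where $M_t$ has last row zero. For small $\eta_0$,

$$\|h_tM_t\|\le\min\{1/2,\ C\sqrt{h_t}(1+|U_t^\varepsilon|)\}.$$

Set

$$\Pi_t=(1+|U_t|+|U_t^\varepsilon|)^3,\qquad e_t=\sqrt{h_t}+\frac{q_t-1}{h_t}+\lambda_t+|U_t^\varepsilon-U_t|.$$

When $\lambda_t\le1$, we have $\|M_t\|\le C\Pi_t$ and $\|\mathbb E_tM_t-M(U_t)\|\le Ce_t\Pi_t$.

Let $\mathcal A$ now be the generator of $(U,\hat v)$ in (2), and let $g=\hat v^\top M(U)\hat v$. Recall that $\xi_t$ has covariance $SS^\top$. For smooth compactly supported $f$ and $\lambda_t\le1$, Taylor's theorem gives

$$\begin{aligned}\mathbb E_tf(U_{t+1},\hat v_{t+1})-f(U_t,\hat v_t)&=h_t\mathcal Af(U_t,\hat v_t)+O(h_te_t\Pi_t^3),\\ \mathbb E_t\log|v_{t+1}|-\log|v_t|&=h_tg(U_t,\hat v_t)+O(h_te_t\Pi_t^3).\end{aligned}\tag{13}$$

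Consider the martingale parts of $f(U_t,\hat v_t)$, of $\log|v_t|$, and of $Z_t^9$ for each of the two runs. Their increments have second moments at most $Ch_t$, for all $t$. For fixed $a>0$, each exceeds $a\Gamma_T$ in absolute value with probability at most $C_a/\Gamma_T$. Each is also $o(\Gamma_T)$ almost surely, because $\sum_th_t/\Gamma_{t+1}^2<\infty$.

If the two martingales for $Z^9$ are at most $\Gamma_T$, summing (12) gives

$$\big\langle(1+|U|+|U^\varepsilon|)^{20}\big\rangle_T\le C_2.\tag{14}$$

The probability measures on $(U,\hat v)$ with $\nu(|U|^{20})\le C_2$ form a weakly compact set, on which $\nu(g)$ and each $\nu(\mathcal Af)$ are continuous. Consider its closed subsets $\{\nu(g)\le a,\ |\nu(\mathcal Af)|\le a\}$, indexed by $f$ and $a>0$. By (F1) and Proposition 1, their intersection is empty. So there are finitely many $f_i$ and some $c_1\in(0,1)$ such that, on this compact set,

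$$\max_i|\nu(\mathcal Af_i)|\le c_1\quad\Longrightarrow\quad\nu(g)>c_1.\tag{15}$$

Let $\mathcal E_T$ be the event that the martingales for the $f_i$, for $\log|v|$ and for both copies of $Z^9$ have absolute value at most $c_1\Gamma_T/4$ at time $T$. On this event, if $\lambda_T\le1$, Cauchy–Schwarz and (14) give

$$\langle e\Pi^3\rangle_T\le\langle e\rangle_T^{1/2}\langle e\Pi^6\rangle_T^{1/2}\le C\langle e\rangle_T^{1/2}.$$

Under the hypotheses of the lemma, this is as small as we wish once $c_0$ is small and $T_0$ is large. Summing the first line of (13) then gives $|\langle\mathcal Af_i\rangle_T|\le c_1$ for every $i$. Applying (15) to the weighted empirical measure gives $\langle g\rangle_T>c_1$. Summing the second line gives $\log|v_T|\ge c_1\Gamma_T/2$. Finally, $|R_T|\ge|v_T|-1$. ■

### A.3 Proof of Theorem 1: IFs succeed while unrolling diverges

Assumptions A1 and A2 and boundedness of the weights are already established. A4 and A5 hold because the Hessian at the only minimum is $\operatorname{diag}(0,1)$ and $\nabla\ell_k(0)=(0,-1)$.

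(a) Euler's identity gives $\nabla^2F(u)\,u=3\nabla F(u)$, so $|\nabla^2F(u)^+\nabla F(u)|\le|u|/3$. Hence $r_{\rm IF}(\theta_t)\to(0,-1)$. The IF sample tends to $(0,-1/N)$, and the retrained weights tend to $(0,-1/(N-1))$.

(b) Apply Lemma A.4 with $\varepsilon=\lambda=0$. The $u$-component of the response is $r^u_t=\eta_t^{1/4}R_t$, and $\log t=o(\Gamma_t)$.

(c) We have $\nabla m^\top r=r^w+u\cdot r^u$. Put $u'=u_t-\eta_t\nabla F(u_t)$ and $r'=(I-\eta_t\nabla^2F(u_t))r^u_t$. Both are determined by the past, and $|r'|\ge|r^u_t|/2$. Then

$$u_{t+1}\cdot r^u_{t+1}=u'\cdot r'-\eta_t\,\xi_t\cdot r'+O(1).$$

Since $\xi_t$ is bounded and has nonsingular covariance, $\mathbb E_t|a-\xi_t\cdot r'|\ge c|r'|$ for every $a$ determined by the past. By (b), the unrolled prediction has expected absolute value at least $e^{c\Gamma_t}$ for large $t$. The true measurement is uniformly bounded, and the claim follows after decreasing $c$. ■

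### A.4 Proof of Theorem 2: matching upper bound

Translate so that $\theta^*=0$, and write $\Delta=\mathcal L-\mathcal L(0)$.

**Lemma A.5.** There is a positive-definite quadratic form $Q$ such that, near $0$,

$$\nabla Q\cdot\nabla\mathcal L\ge\Delta,\qquad Q\le C\sqrt\Delta,\qquad\nabla^2\mathcal L\succeq-C\sqrt\Delta\,I.$$

*Proof.* Split $\theta=(x,y)$ along the range and kernel of $\nabla^2\mathcal L(0)$. Give $x$ weight two and $y$ weight one, and put $\varrho=|x|^2+|y|^4$.

The fourth-order Taylor polynomial of $\Delta$ has no term of weight below four. Linear terms vanish by stationarity. Terms of type $xy$ and $y^2$ vanish by the choice of coordinates. Terms of type $y^3$ vanish because $\Delta\ge0$. So $\Delta=\Delta_0+o(\varrho)$, where $\Delta_0$ is the part of weight four.

Quartic growth gives $\Delta_0(x,y)=\lim_{s\to0}s^{-4}\Delta(s^2x,sy)\ge c|y|^4$. Also $\Delta_0(x,0)>0$ for $x\ne0$. Thus $\Delta_0\asymp\varrho$.

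Take $Q=|x|^2+\frac12|y|^2$. The operator $\nabla Q\cdot\nabla$ multiplies each monomial by its weight, and the Taylor remainder has gradient $o(|\theta|^3)$. Hence $\nabla Q\cdot\nabla\mathcal L=4\Delta_0+o(\varrho)\ge\Delta$. The second inequality is quartic growth.

The third is a classical estimate for nonnegative functions, familiar from [11]. For a unit vector $e$ and small $s$,

$$0\le\Delta(\theta+se)+\Delta(\theta-se)\le2\Delta(\theta)+s^2e^\top\nabla^2\mathcal L(\theta)e+Cs^4.$$

For $\theta\ne0$, take $s=\Delta(\theta)^{1/4}$. ■

On the event $\theta_t\to0$, the run eventually stays in a fixed compact neighbourhood where Lemma A.5 applies. We define the martingale increments below to be zero outside it, and sum from the last entrance time.

Let $s_t=\sqrt{\eta_t}$, $Q_t=Q(\theta_t)$ and $\Delta_t=\Delta(\theta_t)$. Since $s_t$ decreases and the logarithm is concave,

$$\log\frac{Q_{t+1}+s_{t+1}}{Q_t+s_t}\le\frac{Q_{t+1}-Q_t}{Q_t+s_t}\le-\frac{\eta_t\Delta_t}{Q_t+s_t}+C\eta_t^{3/2}+\mathfrak m_t.$$

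Here $\mathfrak m_t$ is a martingale increment of size at most $C\eta_t\sqrt{Q_t}/(Q_t+s_t)\le C\eta_t^{3/4}$. Its partial sums are $O(\Gamma_T)$ almost surely. As $\log(Q_T+s_T)\ge-C\log T$, we obtain $\sum_{t<T}\eta_t\Delta_t/(Q_t+s_t)=O(\Gamma_T+\log T)$.

The bound $Q\le C\sqrt\Delta$ implies $\sqrt\Delta\le s+(C+1)\Delta/(Q+s)$ for every $s>0$. Therefore

$$\sum_{t<T}\eta_t\sqrt{\Delta_t}=O(\Gamma_T+\log T).\tag{16}$$

Now put $V_t=\tau_t^2+|r_t|^2$. Differentiate (1) and apply the Hessian bound in Lemma A.5. This gives

$$\log\frac{V_{t+1}}{V_t}\le C\eta_t\sqrt{\Delta_t}+C\frac{\eta_t}{\tau_t}+C\eta_t^2+\mathfrak m_t'.$$

The martingale increment $\mathfrak m'_t=O(\eta_t)$ comes from the batch Hessian, and its sum converges. Also $\sum_{t<T}\eta_t/\tau_t=O(\log T)$. With (16), this proves the first claim.

For full batches, $|\nabla\mathcal L|^2\le C\Delta$ gives $Q_{t+1}-Q_t\le-\eta_t\Delta_t/2$ eventually. Repeating the argument with $s_t=1/\tau_t$ replaces the right side of (16) by $O(\log T)$. ■

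### A.5 Proof of Theorem 3: lower bound within the assumptions

The only minimum is nondegenerate, so A4–A6 hold. Differentiating (1) gives

$$|r^u_{t+1}|\le\big(1-\lambda\eta_t+C\eta_t|u_t|^2\big)|r^u_t|+C\eta_t\big(|u_t|^3+\lambda|u_t|\big).\tag{17}$$

For fixed $\lambda>0$, the convergence $u_t\to0$ implies $r^u_t\to0$. Hence A3 holds and $r_t\to r^*$.

(a) For a small enough constant $c$, the stated $T$ satisfies $\lambda_T\le c_0$ and $\Gamma_T\asymp\lambda^{-\mu}$. Apply Lemma A.4 with $\varepsilon=0$.

(b) The component $r^w_t$ does not depend on $\lambda$, so we need only treat $r^u_T$. Fix $a\in(1/\beta,\alpha/2)$. By the uniform moment bounds and a union bound, the event

$$|u_t|^2\le A(1+t)^{-a}\quad\text{for all }t$$

has probability tending to one as $A\to\infty$, uniformly in $\lambda$. Work on this event with $A$ fixed.

The $\eta_t$-weighted average of $(1+t)^{-a}$ over $[0,T)$ is $O(T^{-a})=o(\lambda)$. Its average over any final subinterval is no larger. For small $\lambda$, iterating (17) therefore gives

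$$|r^u_T|\le C\sum_{s<T}\eta_s\big(|u_s|^3+\lambda|u_s|\big)e^{-\lambda(\tau_T-\tau_{s+1})/2}.$$

The terms with $s<T/2$ total at most $C\tau_Te^{-c\lambda\tau_T}$. This tends to zero because $\beta(1-\alpha)>1$. For $s\ge T/2$, the bracket is $o(\lambda)$ uniformly, and $\sum_s\lambda\eta_se^{-\lambda(\tau_T-\tau_{s+1})/2}\le C$. So $r^u_T\to0$ in probability. ■

### A.6 Proof of Theorem 4: separation

Boundedness of the weights gives $|R_T|\le C\eta_T^{-1/4}/\varepsilon$. If $\varepsilon\ge e^{-c_0\Gamma_T/2}$ and $T$ is large, this is less than $e^{c_0\Gamma_T}$. Lemma A.4 then forces $\langle|U^\varepsilon-U|\rangle_T>c_0$ on $\mathcal E_T$. Taking expectations proves the first bound.

For the second, let $\mathcal A_\varepsilon$ be the generator of $\mathrm dU=-(1-\varepsilon)\nabla F\,\mathrm dt+S\,\mathrm dW$. By ellipticity, this diffusion has a unique stationary law $\pi_\varepsilon$. Expanding (11) as in (13) and using the moment bounds gives

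$$\mathbb Ef(U^\varepsilon_{t+1})-\mathbb Ef(U^\varepsilon_t)=h_t\,\mathbb E\mathcal A_\varepsilon f(U_t^\varepsilon)+o(h_t)$$

for smooth compactly supported $f$. Sum over $t<T$ and divide by $\Gamma_T$. By (F1), every limit point of the checkpoint law is $\pi_\varepsilon$. The moment bounds upgrade this to convergence in $\mathcal W_2$.

If $U$ solves the equation with $\varepsilon=0$ and $a=(1-\varepsilon)^{-1/4}$, then $aU_{t/a^2}$ has generator $\mathcal A_\varepsilon$. So $\pi_\varepsilon$ is the dilation of $\pi_0$ by $a$, and

$$\mathcal W_2(\pi_\varepsilon,\pi_0)\le(a-1)\,\pi_0(|U|^2)^{1/2}\le C\varepsilon.\qquad■$$

## B Related Work

**Convergence of unrolled derivatives.** The closest work is [1]. For strongly convex per-example losses, Iutzeler, Pauwels and Vaiter [12] prove that derivatives of SGD converge. They also bound them by a quantity linear in the inverse convexity constant. Scieur et al. [13] and Mehmood, Knoll and Ochs [14] study transient growth for deterministic algorithms. For smooth contractions of modulus $\rho$, the transient is $O(t\rho^t)$. Theorem 3 shows that for non-convex SGD it can be stretched-exponential in the condition number, even with a single, nondegenerate stationary point.

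**Stability and chaos.** The non-convex analysis of Hardt, Recht and Singer [15] allows amplification by $e^{C\tau_t}$. Zhang et al. [16] give lower bounds using indefinite quadratics. Our runs converge to the global minimum, and their amplification is governed by $\Gamma_t$. Metz et al. [17] discuss chaos as an obstacle to unrolling and illustrate it experimentally. Vorkastner [18] proves a positive Lyapunov exponent for a gradient diffusion with degenerate noise, on an invariant subspace. Our noise has full rank, and our conclusions hold from every initialisation in a ball. We know of no earlier published result giving the rate $\exp(\Theta(\Gamma_t))$ at a minimum.

**Flat minima and methods.** The $\eta^{1/4}$ scaling of SGD at quartic minima is not new; see [19, 20] for constant step sizes. The idea that random gradient flows become chaotic in high dimension comes from Le Jan [5] and Baxendale and Harris [6]. Our compactness argument in $\gamma$ follows the continuity argument of Furstenberg and Kifer [9]. Deducing pathwise growth from positivity under every stationary law is familiar from stochastic persistence [21].
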